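\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\Greedy}{\textsc{greedy}}
\newcommand{\Opt}{\textsc{opt}}
\newcommand{\Alg}{\textsc{alg}}
\newcommand{\Swap}{\textsc{swap}}
\newcommand{\Rand}{\textsc{rand}}
\newcommand{\Det}{\textsc{det}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Proof}{\noindent\textbf{Proof:} }
\newcommand{\QED}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{center}
{\Large\bf Multi-Queue Buffer Management with Class Segregation:\\[2pt]
The Exact Ratio of GREEDY and Randomized Ratios below $1+r$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\noindent\textbf{Abstract:}
We study a switch with $m$ queues, where the $j$th queue has capacity $B_j$ and holds only packets of value $v_j$, with $0<v_1<\cdots<v_m$. Itoh and Yoshimoto proved that \Greedy{} is $(1+r)$-competitive for all capacities, where $r=\max_i v_i/v_{i+1}$, and Kawahara, Kobayashi, and Maeda found its exact ratio for equal capacities. We first determine the exact ratio of \Greedy{} for all values and all capacities. We then give a randomized algorithm whose ratio against an oblivious adversary is at most $\min\{1+r-r^2/(1+2r)^2,\ e/(e-1)\}$, again for all values and all capacities. We also show that, whatever the values are, no randomized algorithm guarantees a ratio below $1+r-r^2$ for all capacities. The optimal randomized guarantee is therefore $1+r-r^2+O(r^3)$, uniformly in $m$. A deterministic algorithm achieves our upper bound up to a factor $1+(1+\ln m)/\min_j B_j$.
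\medskip

\noindent\textbf{Key Words:} Online Algorithms, Randomized Algorithms, Competitive Ratio, Buffer Management, Class Segregation, Priority Queuing.

\section{Introduction}

A switch that supports Quality of Service (QoS) divides its traffic into classes and gives each class a numerical value. When packets come in faster than the output link can carry them, the buffers fill and some packets are lost. Which ones are lost depends on the order in which the buffers are served, and this order must be chosen without knowing the future traffic. A service policy is thus an online algorithm, and we evaluate it by its competitive ratio \cite{BE}. The simplest policy always serves the most valuable waiting packet. We ask exactly how much this policy loses, and how much of the loss another policy can avoid.

\subsection{Multi-Queue Buffer Management}

We use the class segregation model of Al-Bawani and Souza \cite{ABS}. There are $m\ge 2$ values $0<v_1<\cdots<v_m$ and $m$ initially empty queues $Q_1,\ldots,Q_m$. A packet of value $v_j$ is called a \emph{$v_j$-packet}, or a packet of \emph{class} $j$. It can be stored only in $Q_j$, which has room for $B_j\ge 1$ packets.

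The input is a finite sequence $\sigma$ of events. At an \emph{arrive event}, one packet arrives and is accepted or rejected. At a \emph{send event}, at most one stored packet is transmitted. Send events occur at integral times, and arrive events occur at distinct nonintegral times. The sequence ends with enough send events to empty all queues. The \emph{benefit} of an algorithm is the total value that it transmits. An online algorithm knows the values and capacities, but not the future events.

The algorithm \Greedy, also known as priority queuing, accepts every packet for which there is room and always serves the nonempty queue of the highest class.

\subsection{Main Results}

Let $r=\max_{1\le i<m}v_i/v_{i+1}$. Itoh and Yoshimoto \cite{IY} proved that \Greedy{} is $(1+r)$-competitive for arbitrary capacities, and that its ratio approaches $1+r$ when a suitable capacity tends to infinity. We improve their theorem in two ways.

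First, we show that for \emph{every} choice of values and capacities the competitive ratio of \Greedy{} is exactly $1+\lambda$ (Theorems \ref{thm-greedy} and \ref{thm-greedy-lower}), where
\begin{equation}\label{eq-lambda}
\lambda=\max_{1\le j_1<\cdots<j_k\le m}\
\frac{B_{j_2}v_{j_1}+B_{j_3}v_{j_2}+\cdots+B_{j_k}v_{j_{k-1}}}
     {B_{j_1}v_{j_1}+B_{j_2}v_{j_2}+\cdots+B_{j_k}v_{j_k}} .
\end{equation}
The maximum ranges over all $k\ge1$, and the numerator is $0$ for $k=1$. Since $v_{j_{h-1}}\le rv_{j_h}$, we always have $\lambda<r$. For equal capacities the quotient is $1-v_{j_k}/(v_{j_1}+\cdots+v_{j_k})$, so $1+\lambda=2-\min_j v_j/(v_1+\cdots+v_j)$. This special case is the theorem of Kawahara, Kobayashi, and Maeda \cite{KKM}.

Second, we lower the guarantee $1+r$ by an amount that depends on neither $m$ nor the capacities. Let
\[
\gamma(r)=\min\left\{1+r-\frac{r^2}{(1+2r)^2},\ \frac{e}{e-1}\right\},
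\]
which is less than $1+r$ for every $r\in(0,1)$. Randomized algorithms are measured against an oblivious adversary.
\begin{itemize}
\item For all values and capacities there is a $\gamma(r)$-competitive randomized algorithm. For $m=2$, the ratio $1+r/(1+r+r^2)$ is achievable (Theorem \ref{thm-rand}).
\item For all values and every $\varepsilon>0$, there are capacities for which no randomized algorithm is $(1+r-r^2-\varepsilon)$-competitive (Theorem \ref{thm-lower}).
\item There is a deterministic algorithm with ratio at most $(1+H_m/\min_jB_j)\gamma(r)$, where $H_m=\sum_{k=1}^m1/k$ (Theorem \ref{thm-det}). This is below $1+r$ once all capacities are large enough in terms of $m$ and $r$.
\end{itemize}
The randomized upper bound exceeds $1+r-r^2$ by less than $4r^3$, and by less than $r^4$ when $m=2$. We do not close these remaining gaps.

\subsection{Related Works}

Goldwasser \cite{G} surveys the competitive analysis of buffer management. For class segregation, Al-Bawani and Souza \cite{ABS} proved the bound $1+r$ for equal capacities, and Itoh and Yoshimoto \cite{IY} removed that restriction. Kawahara et al.\ \cite{KKM} remarked that their exact analysis should extend to unequal capacities with a more complicated answer, but they gave no formula. Our proof is by a different method. Table \ref{tab} compares the results.

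\begin{table}[htb]
\caption{Competitive Ratios with Class Segregation}\label{tab}
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}\hline
Algorithm & Capacities & Ratio & Reference\\ \hline\hline
\Greedy & equal & $\le 1+r$ & \cite{ABS}\\
\Greedy & equal & $=2-\min_j v_j/(v_1+\cdots+v_j)$ & \cite{KKM}\\
\Greedy & arbitrary & $\le 1+r$ & \cite{IY}\\
any deterministic & all $1$ & $\ge 2-v_m/(v_1+\cdots+v_m)$ & \cite{ABS}\\ \hline
\Greedy & arbitrary & $=1+\lambda$ & Thms.\ \ref{thm-greedy}, \ref{thm-greedy-lower}\\
randomized & arbitrary & $\le\gamma(r)$ & Thm.\ \ref{thm-rand}\\
deterministic & all $\ge B$ & $\le(1+H_m/B)\gamma(r)$ & Thm.\ \ref{thm-det}\\
any randomized & worst case & $\ge 1+r-r^2$ & Thm.\ \ref{thm-lower}\\ \hline
\end{tabular}
\end{center}
\end{table}

For $v_j=r^{-j}$, the lower bound of \cite{ABS} tends to $1+r$ as $m$ grows. Hence a guarantee below $1+r$ that depends only on $r$ needs either randomization or an assumption on the capacities.

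In the unit-valued model with a common capacity $B$, Azar and Richter \cite{AR} used online matching to obtain a randomized ratio of $e/(e-1)+o(1)$. Azar and Litichevskey \cite{AL} turned fractional algorithms into deterministic ones at the cost of a factor $1+\lfloor H_m+1\rfloor/B$, and Theorem \ref{thm-det} adapts their idea. Bienkowski \cite{B} proved a randomized lower bound that tends to $e/(e-1)$ as $m$ grows. Since our values may be arbitrarily close together, the constant $e/(e-1)$ in $\gamma(r)$ cannot be reduced.

That constant comes from combining the matching view of \cite{AR,AL} with the vertex-weighted matching theorem of Aggarwal et al.\ \cite{AGKM}, and it needs no new idea. Our contribution to $\gamma(r)$ is its first term. Aggarwal et al.\ also note that, on $2\times2$ graphs, reversing the greedy order with probability $r/(1+r)$ gives the ratio $1+r/(1+r+r^2)$. Our two-queue result shows that this rule keeps its ratio on sequences of any length and for any capacities.

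\section{Preliminaries}

\subsection{Notations and Terminologies}

We write $[a,b]=\{a,a+1,\ldots,b\}$. A \emph{schedule} is any feasible way of accepting and sending the packets of $\sigma$. Let $\Opt(\sigma)$ be the benefit of an optimal schedule \Opt, which we may assume sends every packet that it accepts. Let $\Alg(\sigma)$ be the expected benefit of an online algorithm \Alg. We call \Alg{} \emph{$C$-competitive} if $\Opt(\sigma)\le C\cdot\Alg(\sigma)$ for every $\sigma$. Its \emph{competitive ratio} is the least such $C$.

Put $v_0=0$ and $\Delta_i=v_i-v_{i-1}>0$. For any numbers $n_1,\ldots,n_m$,
\begin{equation}\label{eq-layer}
\sum_{j=1}^m v_jn_j=\sum_{i=1}^m\Delta_i\sum_{j=i}^m n_j .
\end{equation}

Fix $\sigma$, a class $j$, and a set $T$ of send events. The \emph{$T$-run} of $Q_j$ ignores all other classes, accepts whenever there is room, and sends at each event of $T$ at which $Q_j$ is nonempty. Let $\tau_j(T)\subseteq T$ be the set of events at which it sends, and let $\rho_j(T)=|\tau_j(T)|$.

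\begin{lemma}\label{lem-single}
{\rm (a)} No schedule sends more than $\rho_j(T)$ $v_j$-packets at events of $T$.\\
{\rm (b)} If $T'\subseteq T$, then $\rho_j(T')\le\rho_j(T)$ and $\tau_j(T)\cap T'\subseteq\tau_j(T')$.
\end{lemma}
\Proof (a) We may let the schedule reject every packet except the $v_j$-packets that it sends in $T$. We show by induction on events that the $T$-run has always accepted at least as many packets as the schedule, and has sent at least as many. If the $T$-run rejects a packet, then it has accepted $B_j$ more packets than it has sent, and no schedule can exceed this difference. If it is idle at an event of $T$, then it has sent everything that it has accepted. In both cases the two inequalities persist, and the other cases are immediate.

(b) The first assertion follows from (a). By induction on events, the queue in the $T'$-run is never shorter than the queue in the $T$-run. This gives the second assertion. \QED

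\subsection{Overview for GREEDY}

Let $A_j$ and $A_j^*$ be the numbers of $v_j$-packets accepted by \Greedy{} and \Opt, respectively, and put $D_i=\sum_{j=i}^m(A_j^*-A_j)$. By Equation (\ref{eq-layer}),
\begin{equation}\label{eq-loss}
\Opt(\sigma)-\Greedy(\sigma)=\sum_{i=1}^m\Delta_iD_i .
\end{equation}
The bound $1+r$ in \cite{ABS,IY} rests on the inequality $D_i\le\sum_{j>i}A_j$, which is proved separately on each period in which \Greedy{} is busy with the classes $[i,m]$. The capacities do not appear in this inequality.

We keep this decomposition, but cut each period at its last overflow. We then sample one out of every $B_j$ accepted $v_j$-packets. Each $D_i$ is bounded by the expected weight of a matching on the sample, and one matching turns out to be optimal for all $i$ simultaneously. Its paths are the chains $j_1<\cdots<j_k$ of Equation (\ref{eq-lambda}).

\section{Upper Bounds for GREEDY}

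This section proves the upper half of our first result.

\begin{thm}\label{thm-greedy}
For all values $0<v_1<\cdots<v_m$ and all capacities $B_1,\ldots,B_m$, \Greedy{} is $(1+\lambda)$-competitive, where $\lambda$ is given by Equation {\rm(\ref{eq-lambda})}.
\end{thm}

Let $\cl(x)$ denote the class of a packet $x$. A \emph{link} is a pair $(x,y)$ of packets with $\cl(x)>\cl(y)$. We call $x$ its \emph{upper end} and $y$ its \emph{lower end}. A \emph{linking} of a finite set $P$ of packets is a set of links within $P$ in which each packet is an upper end at most once and a lower end at most once. For a linking $M$, put
\[
w_i(M)=\sum_{(x,y)\in M:\ \cl(y)\ge i}B_{\cl(x)} ,
\]
and let $W_i(P)$ be the maximum of $w_i(M)$ over all linkings $M$ of $P$.

For each $j$, number the $v_j$-packets accepted by \Greedy{} in order of arrival. Choose a residue modulo $B_j$ uniformly at random, and \emph{mark} the packets whose numbers have this residue.

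\begin{lemma}\label{lem-sample}
If $P$ is the random set of marked packets, then $D_i\le\E[W_i(P)]$ for each $i\in[1,m]$.
\end{lemma}

\begin{lemma}\label{lem-chain}
Every finite set $P$ of packets satisfies
$\sum_{i=1}^m\Delta_iW_i(P)\le\lambda\sum_{x\in P}B_{\cl(x)}v_{\cl(x)}$.
\end{lemma}

Each accepted $v_j$-packet is marked with probability $1/B_j$. Hence Equation (\ref{eq-loss}) and the two lemmas give
\[
\Opt(\sigma)-\Greedy(\sigma)\le\lambda\,\E\Bigl[\sum_{x\in P}B_{\cl(x)}v_{\cl(x)}\Bigr]
=\lambda\sum_{j=1}^m v_jA_j=\lambda\cdot\Greedy(\sigma),
\]
which is Theorem \ref{thm-greedy}.

\subsection{Proof of Lemma \ref{lem-sample}}

A \emph{$j$-busy period} is a maximal time interval in which at least one of the queues $Q_j,\ldots,Q_m$ of \Greedy{} is nonempty. It begins with an arrive event, and at each of its send events \Greedy{} sends a packet of class at least $j$. If \Greedy{} rejects a $v_j$-packet in a $j$-busy period, then the closed interval from the beginning of the period to the last such rejection is called a \emph{$j$-overflow interval}. Every $v_j$-packet rejected by \Greedy{} arrives in a $j$-overflow interval.

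Fix $i$. A \emph{block} is a connected component of the union of all $j$-overflow intervals with $j\ge i$. For a block $I$, let $\ell(I)$ be the least $j\ge i$ such that $I$ contains a $j$-overflow interval. Let $A_j(I)$ and $A_j^*(I)$ count the $v_j$-packets accepted during $I$ by \Greedy{} and \Opt, respectively. The next claim is proved in Section \ref{sec-claim-block}.

\begin{claim}\label{claim-block}
For a block $I$ with $\ell=\ell(I)$, we have $A_\ell(I)\ge B_\ell$ and
\[
\sum_{j=\ell}^m\{A_j^*(I)-A_j(I)\}\le\sum_{j=\ell+1}^m\min\{B_j,A_j(I)\}.
\]
\end{claim}

If \Greedy{} rejects a packet of class $j\ge i$, then the packet arrives in a block $I$ with $\ell(I)\le j$. All other packets of class at least $i$ make a nonpositive contribution to $D_i$. Therefore
\begin{equation}\label{eq-blocks}
D_i\le\sum_I\ \sum_{j=\ell(I)+1}^m\min\{B_j,A_j(I)\}.
\end{equation}

The $v_j$-packets accepted by \Greedy{} in $I$ have consecutive numbers. So at least one of them is marked with probability $\min\{1,A_j(I)/B_j\}$. By Claim \ref{claim-block}, this probability is $1$ for $j=\ell(I)$.

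In each block $I$, pick one marked packet from every class $j\ge\ell(I)$ that has one in $I$. Link each picked packet of class above $\ell(I)$ to the packet of the next lower class picked in $I$. The blocks are disjoint, so this defines a linking $M$ of $P$, and all its lower ends have class at least $i$. The expectation of $w_i(M)$ is exactly the right side of Equation (\ref{eq-blocks}). Since $w_i(M)\le W_i(P)$, the lemma follows. \QED

\subsection{Proof of Lemma \ref{lem-chain}}

We use the following claim, proved in Section \ref{sec-claim-link}.

\begin{claim}\label{claim-link}
There is a linking $M^*$ of $P$ such that $w_i(M^*)=W_i(P)$ for all $i\in[1,m]$.
\end{claim}

For this linking,
\[
\sum_{i=1}^m\Delta_iW_i(P)=\sum_{(x,y)\in M^*}B_{\cl(x)}\sum_{i=1}^{\cl(y)}\Delta_i
=\sum_{(x,y)\in M^*}B_{\cl(x)}v_{\cl(y)} .
\]
The links of $M^*$ partition $P$ into paths, possibly single packets, along which the classes strictly increase. A path with classes $j_1<\cdots<j_k$ contributes $\sum_{h=2}^kB_{j_h}v_{j_{h-1}}$ to the last sum. By Equation (\ref{eq-lambda}), this is at most $\lambda\sum_{h=1}^kB_{j_h}v_{j_h}$. Summing over the paths proves the lemma. \QED

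\subsection{Proofs of Claims}

\subsubsection{Proof of Claim \ref{claim-block}}\label{sec-claim-block}

The block $I$ is a connected union of $j$-overflow intervals with $j\ge\ell$, so it lies within one $\ell$-busy period. It contains the $\ell$-overflow interval of that period, and hence begins when the period begins. Thus the queues $Q_\ell,\ldots,Q_m$ of \Greedy{} are empty just before $I$.

At the end of the $\ell$-overflow interval, $Q_\ell$ is full, which gives $A_\ell(I)\ge B_\ell$. The rest of $I$ is covered by $j$-overflow intervals with $j>\ell$, in which \Greedy{} does not serve $Q_\ell$. So $Q_\ell$ is still full at the end of $I$. Let $n$ be the number of send events in $I$. At each of them \Greedy{} sends a packet of class at least $\ell$, and therefore
\[
\sum_{j=\ell}^mA_j(I)\ge n+B_\ell .
\]

Of the packets that \Opt{} accepts in $I$, at most $n$ are sent in $I$, and the others remain in its queues at the end of $I$. For $j\ge\ell$, the number of these remaining $v_j$-packets is at most $B_j$, and also at most the number of $v_j$-packets arriving in $I$. Since \Greedy{} starts $I$ with $Q_j$ empty, it accepts either all these arrivals or at least $B_j$ of them. So the number is at most $\min\{B_j,A_j(I)\}$, and
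\[
\sum_{j=\ell}^mA_j^*(I)\le n+B_\ell+\sum_{j=\ell+1}^m\min\{B_j,A_j(I)\}.
\]
Subtracting the two inequalities proves the claim. \QED

\subsubsection{Proof of Claim \ref{claim-link}}\label{sec-claim-link}

List $P$ as $y_1,y_2,\ldots$ in nonincreasing order of class, and treat the packets in this order. The \emph{candidates} for $y_h$ are the packets of higher class that are not yet upper ends. If there is a candidate, choose a candidate $x$ with the largest $B_{\cl(x)}$ and add $(x,y_h)$ to $M^*$.

Fix $i$ and any linking $M$, and delete from $M$ the links whose lower end has class below $i$. Say that $M$ \emph{agrees} with $M^*$ at $y$ if $y$ is the lower end of the same link in both, or of no link in either. We make $M$ agree with $M^*$ at the packets of class at least $i$, in the order of the list, without decreasing $w_i(M)$.

Let $y_h$ be the first disagreement. If $M$ has a link $(x',y_h)$, then $x'$ was a candidate for $y_h$. So in every case $M^*$ has a link $(x,y_h)$, and $B_{\cl(x')}\le B_{\cl(x)}$ if $x'$ exists. If $M$ has a link $(x,y')$, then $y'$ comes after $y_h$ in the list.

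Suppose that $M$ has both $(x',y_h)$ and $(x,y')$. Replace them by $(x,y_h)$ and $(x',y')$. The latter is a link because $\cl(x')>\cl(y_h)\ge\cl(y')$, and $w_i(M)$ is unchanged. If $M$ has at most one of the two links, delete it if it is present and add $(x,y_h)$. This does not decrease $w_i(M)$. In both cases $M$ now agrees with $M^*$ at $y_1,\ldots,y_h$. At the end of the process $w_i(M)=w_i(M^*)$, which proves the claim. \QED

\section{Upper Bounds below $1+r$}

We now turn to algorithms other than \Greedy.

\begin{thm}\label{thm-rand}
For all values $0<v_1<\cdots<v_m$ and all capacities, there is a randomized online algorithm that is $\gamma(r)$-competitive against an oblivious adversary. For $m=2$, there is one that is $(1+r/(1+r+r^2))$-competitive.
\end{thm}

\begin{thm}\label{thm-det}
For all values $0<v_1<\cdots<v_m$ and all capacities, there is a deterministic online algorithm that is $(1+H_m/\min_jB_j)\gamma(r)$-competitive.
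\end{thm}

Our main algorithm, $\Swap(p)$, builds a random list of the classes before the first event. It starts with $j=m$ and repeats the following step, with independent choices, while $j\ge2$:
\begin{itemize}
\item with probability $1-p$, append $j$ to the list and decrease $j$ by $1$;
\item with probability $p$, append first $j-1$ and then $j$, and decrease $j$ by $2$.
\end{itemize}
If $j=1$ at the end, it appends $1$. From then on it accepts whenever there is room and always serves the first nonempty queue in the list. The list does not depend on the capacities.

\begin{lemma}\label{lem-swap}
{\rm (a)} If $r\le2/3$ and $p=r/((1+r)(1+2r))$, then $\Swap(p)$ is $(1+r-r^2/(1+2r)^2)$-competitive.\\
{\rm (b)} If $m=2$ and $p=r/(1+r)$, then $\Swap(p)$ is $(1+r/(1+r+r^2))$-competitive.
\end{lemma}

\begin{lemma}\label{lem-match}
For all values and capacities, there is an $e/(e-1)$-competitive randomized online algorithm.
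\end{lemma}

The function $1+r-r^2/(1+2r)^2$ is increasing, and at $r=2/3$ it equals $233/147>e/(e-1)$. So it attains the minimum in $\gamma(r)$ only when $r<2/3$. Theorem \ref{thm-rand} therefore follows from the two lemmas.

\subsection{Proof of Lemma \ref{lem-swap}}

Fix $\sigma$. For a set $T$ of send events, let $R_{i,j}(T)$ be the largest number of packets of the classes $[i,j]$ that a schedule can send at events of $T$. Put
\[
U_j(T)=\sum_{i=1}^j\Delta_iR_{i,j}(T).
\]
Let $F_j(T)$ be the expected benefit of $\Swap(p)$ when it is run on the classes $[1,j]$ alone and may send only at events of $T$. Set $U_0=F_0=0$. When $T$ consists of all send events, $F_m(T)$ is the expected benefit of $\Swap(p)$, and $\Opt(\sigma)\le U_m(T)$ by Equation (\ref{eq-layer}).

For $j\ge2$, define
\[
a=\rho_j(T),\quad b=\rho_{j-1}(T\setminus\tau_j(T)),\quad
c=\rho_{j-1}(T),\quad d=\rho_j(T\setminus\tau_{j-1}(T)).
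\]
A list that begins with $j,j-1$ sends $a$ packets of class $j$ and $b$ packets of class $j-1$. A list that begins with $j-1,j$ sends $c$ packets of class $j-1$ and $d$ packets of class $j$. The two outcomes of the first random step leave the following events to the remaining classes:
\[
T'=T\setminus\tau_j(T),\qquad
T''=\bigl(T\setminus\tau_{j-1}(T)\bigr)\setminus\tau_j\bigl(T\setminus\tau_{j-1}(T)\bigr).
\]
Hence
\begin{equation}\label{eq-F}
F_j(T)=(1-p)\{v_ja+F_{j-1}(T')\}+p\{v_{j-1}c+v_jd+F_{j-2}(T'')\}.
\end{equation}

Let $L=R_{j-1,j}(T)-a-b$ be the number of packets that the greedy order loses on these two classes. The central fact is $L\le d$: whenever the greedy order loses many packets, the reverse order still sends many packets of the higher class. This and the other claims below are proved in Section \ref{sec-claims}.

\begin{claim}\label{claim-two}
We have $0\le L\le d\le a$, $\ b+L\le c$, and $\ a+L\le c+d$.
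\end{claim}

\begin{claim}\label{claim-peel}
For each $i\in[1,j-2]$,
\[
R_{i,j}(T)\le 2a+R_{i,j-1}(T')\quad\mbox{and}\quad R_{i,j}(T)\le b+c+2d+R_{i,j-2}(T'').
\]
\end{claim}

We begin with part (b). Scale the values so that $v_1=r$ and $v_2=1$. Then $U_2(T)=a+rb+rL$ and $(1+r)F_2(T)=a+rb+rd+r^2c$. By Claim \ref{claim-two},
\[
(1+r)^2F_2(T)-(1+r+r^2)U_2(T)=r(d-L)+r^2(c+d-a-L)+r^3(c-b-L)\ge0 .
\]
Since $(1+r)^2/(1+r+r^2)=1+r/(1+r+r^2)$, part (b) follows.

For part (a), put
\[
\delta=\frac{r^2}{(1+2r)^2},\qquad C=1+r-\delta,\qquad s=\frac{p\delta}{1-p},
\]
and note that $1<C<2$.

\begin{claim}\label{claim-num}
Under the assumptions of part {\rm(a)}, we have $p<1/2$ and
\begin{align}
C(1-p)-1-s&\ge(1-2p)r^2,\label{eq-num1}\\
pr(1-\delta)&\ge\delta/(1-p).\label{eq-num2}
\end{align}
\end{claim}

We prove by induction on $j\ge1$ that, for every $T$,
\begin{equation}\label{eq-ind}
CF_j(T)-U_j(T)\ge s\,v_j\,\rho_j(T).
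\end{equation}
The case $j=m$ gives part (a).

\medskip\noindent\textsf{Base Step:} We have $F_1(T)=U_1(T)=v_1\rho_1(T)$, and $C-1\ge s$ by Equation (\ref{eq-num1}).

\medskip\noindent\textsf{Induction Step:} Let $j\ge2$, and write $x=v_j$, $y=v_{j-1}$, and $z=v_{j-2}$. Then $y\le rx$ and $z\le ry$. Since $R_{j,j}(T)=a$ by Lemma \ref{lem-single}(a),
\[
U_j(T)=(x-y)a+(y-z)(a+b+L)+\sum_{i=1}^{j-2}\Delta_iR_{i,j}(T).
\]
Note that $\sum_{i=1}^{j-2}\Delta_i=z$ and $U_{j-1}(T')=(y-z)b+\sum_{i=1}^{j-2}\Delta_iR_{i,j-1}(T')$. So the two inequalities of Claim \ref{claim-peel} give
\begin{align*}
U_j(T)&\le(x+z)a+(y-z)L+U_{j-1}(T'),\\
U_j(T)&\le(x-z)a+(y-z)L+yb+zc+2zd+U_{j-2}(T'').
\end{align*}
Average these with weights $1-p$ and $p$, and subtract the result from $C$ times Equation (\ref{eq-F}). By induction, $CF_{j-1}(T')-U_{j-1}(T')\ge syb$ and $CF_{j-2}(T'')-U_{j-2}(T'')\ge0$. Using $(1-p)s=p\delta$, we find that $\Phi=CF_j(T)-U_j(T)-sxa$ satisfies
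\[
\Phi\ge\kappa a+p(Cx-2z)d+p(Cy-z)c-p(1-\delta)yb-(y-z)L,
\]
where $\kappa=\{C(1-p)-1-s\}x-(1-2p)z$.

Since $z\le r^2x\le 4x/9$, we have $Cx-2z\ge0$, and Equation (\ref{eq-num1}) gives $\kappa\ge0$. Moreover, $Cy-z\ge(C-r)y=(1-\delta)y$. We may thus substitute $a\ge L$, $d\ge L$, and $c\ge b+L$ from Claim \ref{claim-two}. The resulting coefficient of $b$ is nonnegative, so
\begin{align*}
\Phi&\ge L\{\kappa+p(Cx-2z)+p(Cy-z)-(y-z)\}\\
&=L\{(C-1-s)x-(1-pC)y-pz\}\\
&\ge Lx\{C-1-s-(1-pC)r-pr^2\}\\
&=Lx\{pr(1-\delta)-\delta/(1-p)\}\ \ge\ 0 .
\end{align*}
The third line uses $pC<1$. The last line uses $\delta+s=\delta/(1-p)$ and Equation (\ref{eq-num2}). This proves Equation (\ref{eq-ind}) and the lemma. \QED

\subsection{Proofs of Claims}\label{sec-claims}

\subsubsection{Proof of Claim \ref{claim-two}}

Write $k=j-1$ and $R=R_{k,j}(T)=a+b+L$. The list $(j,k)$ gives a schedule that sends $a+b$ packets, so $L\ge0$. Lemma \ref{lem-single} gives $d\le a$ and $R\le a+c$, and the latter is $b+L\le c$. We show below that
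\begin{equation}\label{eq-cross}
R\le a+b+d,
\end{equation}
which is $L\le d$. The argument does not use the packet values. So we may exchange $j$ and $k$ to get $R\le c+d+b$, which is $a+L\le c+d$.

We compare three processes.
\begin{itemize}
\item The first is a schedule that handles only the classes $j$ and $k$, sends only in $T$, and sends $R$ packets. Sending a stored packet earlier preserves feasibility, so we may assume that it sends at every event of $T$ at which it holds a packet. Let $o_j$ and $o_k$ be its queue lengths.
\item The second serves the list $(j,k)$ on $T$. Let $g_j$ and $g_k$ be its queue lengths, and let $Z\subseteq T$ be the set of events at which it has nothing to send. Then $|T\setminus Z|=a+b$.
\item The third is the $Z$-run of $Q_j$. Let $u$ be its queue length.
\end{itemize}
We claim that the following inequalities, which hold initially, hold after every event:
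\[
\mbox{(i)}\ \ o_j+o_k\le g_j+g_k+u,\qquad
\mbox{(ii)}\ \ o_j\le u,\qquad
\mbox{(iii)}\ \ o_k\le g_k+B_j .
\]

Consider an arrive event. If $o_j$ increases, then $u$ increases or already equals $B_j$. If $o_k$ increases, then $g_k$ increases or already equals $B_k$. So (ii) and (iii) persist. If the second process accepts the packet, then the right side of (i) increases, and (i) persists. If it rejects a $v_k$-packet, then $o_k\le B_k=g_k$, and (i) follows from (ii). If it rejects a $v_j$-packet, then $g_j=B_j$, and (i) is the sum of (ii) and (iii).

Consider a send event in $T$. At most one of the second and third processes sends, so the right side of (i) decreases by at most $1$. The left side decreases by $1$ or is $0$. So (i) persists. If $u$ decreases, then $g_j=g_k=0$, and (ii) follows from (i). If $g_k$ decreases, then $g_j=0$, and (iii) follows from (i) and $u\le B_j$. Otherwise the right sides of (ii) and (iii) are unchanged. Send events outside $T$ change nothing.

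Just before an event of $Z$, (i) reads $o_j+o_k\le u$. So whenever the first process sends in $Z$, the third one sends too. Hence $R\le a+b+\rho_j(Z)$. An event of $Z$ lies in $T'$ but not in $\tau_k(T')$, so by Lemma \ref{lem-single}(b) it does not lie in $\tau_k(T)$. Thus $\rho_j(Z)\le\rho_j(T\setminus\tau_k(T))=d$, which proves Equation (\ref{eq-cross}). \QED

\subsubsection{Proof of Claim \ref{claim-peel}}

Take any schedule. It sends at most $|T\setminus T'|=a$ packets in $T\setminus T'$. In $T'$ it sends at most $\rho_j(T')\le a$ packets of class $j$, and at most $R_{i,j-1}(T')$ packets of the classes $[i,j-1]$. This is the first inequality. In the same way,
\[
R_{i,j}(T)\le|T\setminus T''|+\rho_j(T'')+\rho_{j-1}(T'')+R_{i,j-2}(T'').
\]
Here $|T\setminus T''|=c+d$, and $\rho_j(T'')\le d$ because $T''\subseteq T\setminus\tau_{j-1}(T)$. By Lemma \ref{lem-single}(b), each event of $\tau_j(T)$ lies in $\tau_{j-1}(T)$ or in $\tau_j(T\setminus\tau_{j-1}(T))$. Hence $T''\subseteq T'$ and $\rho_{j-1}(T'')\le b$. This gives the second inequality. \QED

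\subsubsection{Proof of Claim \ref{claim-num}}

We have $p/(1-p)=r/(1+2r+2r^2)\le2/9$, because $4r^2-5r+2>0$ for all $r$. In particular, $p<1/2$. Using $p(1+r-2r^2)=r(1-r)/(1+r)$, we obtain
\begin{align*}
C(1-p)-1-s-(1-2p)r^2
&=\frac{r^2(1-r)}{1+r}-\delta\Bigl(1+\frac{p^2}{1-p}\Bigr)\\
&=\frac{\delta}{1+r}\Bigl\{2r-4r^3-(1+r)p\cdot\frac{p}{1-p}\Bigr\}.
\end{align*}
For $r\le2/3$ we have $2r-4r^3\ge2r/9$. Since $(1+r)p\le r$, the last term in the braces is at most $2r/9$. This proves Equation (\ref{eq-num1}). Equation (\ref{eq-num2}) follows from
\[
\frac{p(1-p)r(1-\delta)}{\delta}=\frac{(1+2r+2r^2)(1+3r)}{(1+r)(1+2r)^2}
=\frac{1+5r+8r^2+6r^3}{1+5r+8r^2+4r^3}\ge1 .
\]
\QED

\subsection{Proof of Lemma \ref{lem-match}}

We use the following result \cite[Theorem 1]{AGKM}. In a bipartite graph, the vertices of one side carry weights, and the vertices of the other side arrive online with their edges. Multiply each weight by an independent factor $1-e^{\xi-1}$, where $\xi$ is uniform between $0$ and $1$. Match each arriving vertex to its unmatched neighbor of largest modified weight, if there is one. Then the expected original weight of the matched vertices is at least $1-1/e$ times the maximum over all matchings.

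Take the packets, weighted by their values, as the first side, and the send events as the online side. For each $j$, join a send event to the last $B_j$ $v_j$-packets that arrived before it, or to all of them if there are fewer. The random factor of a packet can be drawn when it arrives, so the rule can be run online.

By Lemma \ref{lem-single}(a), we may assume that \Opt{} accepts whenever there is room. Packets of one class are interchangeable. So we may regard \Opt{} as always sending the oldest packet of a queue, and as discarding the oldest packet instead of the new one when the queue is full. Each queue then holds only its most recent arrivals, and the transmissions of \Opt{} form a matching of weight $\Opt(\sigma)$.

Our algorithm accepts whenever there is room, and sends a $v_j$-packet exactly when the current send event is matched to a $v_j$-packet. By induction on events, the length of its queue $Q_j$ is at least the number of unmatched packets among the last $B_j$ arrivals of class $j$. So the required packet is always available, and the benefit equals the weight of the online matching. \QED

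\subsection{Proof of Theorem \ref{thm-det}}

Let \Rand{} be the $\gamma(r)$-competitive algorithm of Theorem \ref{thm-rand}, and let $f_j(t)$ be the probability that it sends a $v_j$-packet at send event $t$. These numbers depend only on the events up to $t$, and $\sum_jf_j(t)\le1$. We make no claim about the time needed to compute them.

The algorithm \Det{} accepts whenever there is room and keeps a \emph{debt} for each queue, initially $0$. At send event $t$, it adds $f_j(t)$ to the debt of each $Q_j$ and \emph{selects} a queue with the largest debt. It reduces that debt by $1$, or to $0$ if the debt is less than $1$. It serves the selected queue if that queue is nonempty, and otherwise serves any nonempty queue.

The debts are bounded by a standard argument (cf.\ \cite{DS}). Put $\eta_k=1+H_m-H_k$. We show that after each send event, the debts of any set $K$ of $k$ queues sum to at most $k\eta_k$. If the selected debt is less than $1$, then all debts are less than $1\le\eta_k$. Otherwise a full unit is subtracted. If $K$ contains the selected queue, then its total debt does not increase. If not, then just before the subtraction $K$ and the selected queue together have debt at most $(k+1)\eta_{k+1}+1=(k+1)\eta_k$. The selected debt is the largest, so $K$ has debt at most $k\eta_k$.

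In particular, no debt exceeds $\eta_1=H_m$ after a send event. Thus in any time interval $I$, the queue $Q_j$ is selected at least $\sum_{t\in I}f_j(t)-H_m$ times.

Fix $j$. Consider a maximal interval during which the queue $Q_j$ of \Det{} is nonempty, and suppose that \Det{} rejects a $v_j$-packet in it. Let $I$ be its part from the first arrival to the last such rejection. The queue is empty just before $I$ and full at the end of $I$. So \Det{} accepts at least $B_j$ $v_j$-packets in $I$, and also at least $B_j+\sum_{t\in I}f_j(t)-H_m$ of them. In expectation, \Rand{} accepts at most $B_j+\sum_{t\in I}f_j(t)$ $v_j$-packets in $I$.

Outside these intervals \Det{} accepts every $v_j$-packet. If it accepts $n_j$ $v_j$-packets in total, then there are at most $n_j/B_j$ such intervals. So \Rand{} accepts at most $(1+H_m/B_j)n_j$ $v_j$-packets in expectation. Since \Det{} sends every packet that it accepts, $\Rand(\sigma)\le(1+H_m/\min_jB_j)\,\Det(\sigma)$. \QED

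\section{Lower Bounds}

We first show that Theorem \ref{thm-greedy} is exact. The sequence is that of Itoh and Yoshimoto \cite[Section 4]{IY}, restricted to a chain of classes.

\begin{thm}\label{thm-greedy-lower}
For all values $0<v_1<\cdots<v_m$ and all capacities, the competitive ratio of \Greedy{} is at least $1+\lambda$.
\end{thm}
\Proof Let $j_1<\cdots<j_k$ attain the maximum in Equation (\ref{eq-lambda}). Before the first send event, $B_{j_h}$ packets of class $j_h$ arrive for each $h\in[1,k]$. Then come the phases $h=k,k-1,\ldots,2$. Phase $h$ has $B_{j_h}$ send events, each followed by the arrival of one packet of class $j_{h-1}$.

In phase $h$, \Greedy{} empties $Q_{j_h}$ and rejects every arrival, because $Q_{j_{h-1}}$ is still full. Its benefit is $\sum_{h=1}^kB_{j_h}v_{j_h}$. A schedule that serves $Q_{j_{h-1}}$ throughout phase $h$ accepts every packet of the sequence. Its benefit is larger by $\sum_{h=2}^kB_{j_h}v_{j_{h-1}}$. \QED

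The next theorem shows that the coefficient of $r^2$ in Theorem \ref{thm-rand} is optimal. It uses the usual method of averaging over a random input \cite{BE}.

\begin{thm}\label{thm-lower}
Let $\ell$ satisfy $v_\ell/v_{\ell+1}=r$. For all capacities, every randomized online algorithm has competitive ratio at least
\[
\frac{1+r-r^2}{1+r(1-r)B_\ell/B_{\ell+1}},
\]
which tends to $1+r-r^2$ as $B_{\ell+1}/B_\ell\to\infty$.
\end{thm}
\Proof Scale the values so that $v_\ell=r$ and $v_{\ell+1}=1$, and write $B=B_{\ell+1}$. Call the packets of class $\ell$ \emph{low} and those of class $\ell+1$ \emph{high}. The sequence $\sigma_N$ consists of $N$ phases, followed by send events only. A phase begins with the arrival of $B$ high packets and has $B$ send events, each preceded by the arrival of one low packet. Choose $N\ge1$ at random with $\Pr[N>n]=r^n$.

One schedule sends the high packets in the first $N-1$ phases, the low packets in the last phase, and the last $B$ high packets afterwards. Hence
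\[
\E[\Opt(\sigma_N)]\ge B\,\E[N]+rB=\frac{(1+r-r^2)B}{1-r}.
\]

Let \Alg{} be a deterministic online algorithm, and let $h_n$ be the number of high packets that it sends in phase $n$. This number is the same for all $N\ge n$. No high packet arrives after the beginning of phase $N$, so \Alg{} sends at most $B+\sum_{n<N}h_n$ high packets. It sends at most $B_\ell+\sum_{n\le N}(B-h_n)$ low packets. Therefore
\[
\E[\Alg(\sigma_N)]\le B+rB_\ell+\sum_{n\ge1}\{r^nh_n+r\cdot r^{n-1}(B-h_n)\}
=\frac{B}{1-r}+rB_\ell .
\]
Averaging over random choices extends this bound to randomized algorithms. A $C$-competitive algorithm satisfies $\E[\Opt(\sigma_N)]\le C\,\E[\Alg(\sigma_N)]$, and the theorem follows. \QED

\end{document}
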